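\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}

\newcommand{\Ha}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hone}{H^1(\mu)}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\wce}{\mathrm{wce}}
\newcommand{\bound}{\mathcal{B}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{assum}{Assumption}

\title{Optimal Bayesian quadrature on an interval:\\ convexity and interlacing for totally positive kernels,\\ and a convex program for $\Hone$ with log-concave $\mu$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
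We study the nodes that minimize the worst-case quadrature error in a reproducing kernel Hilbert space on an interval, or equivalently the posterior variance in Bayesian quadrature.
We first consider any probability distribution $\mu$ with full support and any continuous totally positive kernel, under mild non-degeneracy, decay and integrability conditions. We prove that the squared minimal error is a convex function of the number $n$ of nodes, and that optimal nodes for $n$ and $n+1$ interlace in a weak sense. Both properties are strict for a class of differentiable kernels that contains the Gaussian kernel and the Matérn kernels of order $3/2, 5/2, \dots$. It follows that, under the associated Gaussian prior, no sequential method using $n$ evaluations on average has a smaller mean squared error than the best fixed $n$-point rule.\\
We then consider the Sobolev space $\Hone$, for a positive, continuous and piecewise $C^1$ density on a compact interval. Roustant, Lüthen and Gamboa posed the optimal quadrature problem in this space and solved a finite-dimensional proxy of it. We show that the original problem is convex in the quantile levels of the nodes, for every $n$, if and only if $\mu$ is log-concave. In that case the optimal rule is unique, and it is the only stationary point of the error.
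\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Motivation.}
When an integrand is expensive, one has to decide how many times to evaluate it, and where. Bayesian quadrature turns this into an optimization problem: given a Gaussian prior, minimize the posterior variance of the integral \citep{OHagan,MK}. In general this problem is not convex, and it has no explicit solution. Even on an interval, little is known about how its solutions depend on the number of nodes, or about when a solution found by local search is the true optimum.

\paragraph{Problem considered.}
Let $\mu$ be a probability distribution on an interval $I$, and let $\Ha$ be a reproducing kernel Hilbert space (RKHS) on $I$, with kernel $K$. For nodes $X=\{x_1,\dots,x_n\}$ and real weights $w$, set
$$ \wce(X,w)=\sup_{\Vert f\Vert_{\Ha}\le 1}\Big|\int_I f\,d\mu-\sum_{i=1}^n w_i f(x_i)\Big|,
\qquad \Er(X)=\min_{w\in\R^n}\wce(X,w)^2 .$$
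The optimal quadrature problem is
$$ (P):\qquad r(n)^2=\inf_{|X|=n}\Er(X).$$
We call a finite set $X$ \emph{optimal} if $\Er(X)=r(|X|)^2$.

\citet{RLG} posed $(P)$ for the space $\Hone$, whose norm depends on $\mu$. They observed that its kernel is totally positive, so that its eigenfunctions form a $T$-system. As a substitute for $(P)$, they introduced the Gaussian quadrature of that system, called Poincaré quadrature. Here we apply total positivity and Gaussian quadrature to $(P)$ itself.

\paragraph{Results for totally positive kernels.}
Let $K$ be continuous and totally positive and let $\mu$ have full support, with the side conditions of Assumption~\ref{as:TP}. Our main result (Theorem~\ref{thm:main}) is that
\begin{equation}\label{eq:convexity}
r(n-1)^2+r(n+1)^2\ \ge\ 2\,r(n)^2\qquad (n\ge1),
\end{equation}
and that any two optimal sets whose sizes differ by at most one interlace weakly: between two consecutive nodes of one set, endpoints included, there is a node of the other. The kernel need not be smooth or stationary. The distribution may be multimodal or singular, and the optimal sets need not be unique. For differentiable kernels satisfying Assumption~\ref{as:smooth}, both the convexity and the interlacing of distinct sets are strict (Theorem~\ref{thm:strict}). Optimal nodes then alternate like the zeros of consecutive orthogonal polynomials.

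Inequality \eqref{eq:convexity} is exactly what is needed for a data-dependent stopping rule to bring no gain. Thus, for these priors, a fixed design is optimal among all sequential methods with the same average cost (Corollary~\ref{cor:sequential}).

\paragraph{Results for $\Hone$.}
Let $\mu$ have a positive, continuous and piecewise $C^1$ density on $[a,b]$, as in \citet{RLG}. Convexity in $n$ and interlacing are again strict (Proposition~\ref{prop:strictH1}). There is also a second kind of convexity. If the nodes are described by their quantile levels $q_i=\mu([a,x_i])$, then $\Er$ is convex in $q$ for every $n$ if and only if $\mu$ is log-concave (Theorem~\ref{thm:H1}). For the truncated normal, exponential, Laplace or logistic distributions, $(P)$ is therefore a strictly convex program with an explicit gradient and a unique solution. We do not prove uniqueness in Sobolev spaces of higher order.

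\paragraph{Method.}
The main tool is a sorting inequality. Given two sets of nodes, we merge them and deal the points alternately into two new sets. Gaussian quadrature provides a \emph{non-negative} function vanishing on each new set. The checkerboard sign pattern of the precision matrix then allows us to convert these two functions into functions vanishing on the original sets, with the same sum and no larger total squared norm. For $\Hone$, we prove an identity that writes the second derivative of $\Er$ as a square plus a curvature term.

\paragraph{Links with literature.}
For smooth, extended totally positive kernels, the existence of optimal rules and the positivity of their weights go back to the 1970s \citep[e.g.][]{BLW}; see \citet{Oett} and \citet{KKS} for modern accounts. We recover these facts without smoothness because our proofs need them. Proposition~\ref{prop:zeros} is a version of the fundamental theorem of algebra for monosplines, and the idea of deriving such results from moment theory is found in \citet{MP}. The asymptotic theory of $(P)$ starts with \citet{SY}. Recent work on positive rules \citep{Hayakawa,NSU} concerns orders of convergence, whereas our statements are about the exact optimum at each $n$.

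\citet{Was} identified the role of \eqref{eq:convexity} for methods with a varying number of evaluations. For a Markov kernel, $\Er$ is a sum of interactions between neighbouring nodes. For energies of that form, ordering and convexity properties are classically obtained by exchanging the tails of two configurations \citep{ALD,AST}, and this inspired our approach. For smoother kernels all the nodes interact, and that exchange argument no longer applies. We know of no published proof of \eqref{eq:convexity} or of interlacing for a general $\mu$, even for the Gaussian kernel.

Uniqueness of the optimal rule is known for certain totally positive kernels \citep{BD}, notably stationary kernels with a constant weight; see the discussion in \citet[Section 3]{KS20}. Log-concavity is a classical uniqueness condition for quantizers \citep{Trushkin,JP}, free-knot linear splines \citep{BCSW} and related regression designs \citep{ESS}. In the spline and design problems the norm is fixed, whereas in $\Hone$ it varies with the density. For the uniform distribution, $(P)$ was solved by \citet{DJ}.

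\paragraph{Paper organization.}
Section~\ref{sec:background} states the assumptions and the classical facts that we use. Section~\ref{sec:nonneg} studies non-negative error functions. Section~\ref{sec:main} contains the sorting inequality, its consequences and examples. Section~\ref{sec:H1} is devoted to $\Hone$.

\section{Background}\label{sec:background}

\subsection{Totally positive kernels}

A kernel $K$ is \emph{totally positive} if $\det (K(x_i,y_j))_{i,j\le m}\ge0$ for all $m$, all $x_1<\dots<x_m$ and all $y_1<\dots<y_m$. It is \emph{strictly} totally positive if all these determinants are positive. See \citet{Karlin} and \citet{GK}. The following assumption is in force throughout the paper.

\begin{assum}\label{as:TP}
The interval $I\subset\R$ has non-empty interior and may be unbounded.
\begin{itemize}
\item[(a)] The kernel $K:I^2\to(0,\infty)$ is continuous, symmetric and totally positive. Its Gram matrices at distinct points are invertible.
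\item[(b)] For each $y\in I$, $K(x,y)/\sqrt{K(x,x)}\to0$ when $x$ tends to an endpoint, finite or infinite, that does not belong to $I$.
\item[(c)] The probability distribution $\mu$ gives positive mass to every non-empty open subinterval of $I$, and $\int_I\sqrt{K(x,x)}\,d\mu(x)<\infty$.
\end{itemize}
\end{assum}

If $I$ is compact, (b) is void and the integrability in (c) is automatic. By (a), Gram matrices have positive principal minors, so they are positive definite. We write $\langle\cdot,\cdot\rangle$ and $\Vert\cdot\Vert$ for the inner product and norm of the RKHS $\Ha$.

\begin{lem}[Signs of the precision matrix]\label{lem:precision}
Let $t_1<\dots<t_N$ and let $Q$ be the inverse of $(K(t_i,t_j))_{i,j}$. Then $(-1)^{i+j}Q_{ij}\ge0$. Removing points other than $t_i,t_{i+1}$ does not increase the absolute value of the entry attached to these two points. In particular,
$$|Q_{i,i+1}|\ \ge\ \beta(t_i,t_{i+1})>0,\qquad\text{where}\quad \beta(x,y)=\frac{K(x,y)}{K(x,x)K(y,y)-K(x,y)^2}.$$
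\end{lem}

\begin{proof}
The signs follow from Cramer's rule. If $t_k$ is removed, the Schur complement formula replaces $Q_{i,i+1}$ by $Q_{i,i+1}-Q_{ik}Q_{k,i+1}/Q_{kk}$. This number is at least $Q_{i,i+1}$, because $Q_{ik}Q_{k,i+1}\le0$. It is also non-positive, because the two points remain adjacent. When only these two points are left, the entry is $-\beta(t_i,t_{i+1})$.
\end{proof}

\subsection{Quadrature with $T$-systems}

We say that continuous functions $u_1,\dots,u_m$ on $[a,b]$ form a \emph{$T$-system} if $\det(u_i(t_j))>0$ whenever $a\le t_1<\dots<t_m\le b$. We use the existence of the lower principal representation and the Markov--Krein inequality \citep[Chapter II, \S3, and Chapter III, Theorem 1.1]{KaSt}.

\begin{prop}[Gaussian quadrature of a $T$-system]\label{prop:gauss}
Let $u_1,\dots,u_{2n}$ be a $T$-system on $[a,b]$, and let $\sigma$ be a finite positive measure with support $[a,b]$. There is a unique positive measure $\nu$ with at most $n$ atoms such that $\int u_j\,d\nu=\int u_j\,d\sigma$ for $j\le 2n$. If $u_1,\dots,u_{2n},u_{2n+1}$ is also a $T$-system, then $\int u_{2n+1}\,d\nu\le\int u_{2n+1}\,d\sigma$.
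\end{prop}

Here and below, a measure \emph{with at most $n$ atoms} is one carried by at most $n$ points.

\subsection{Kernel quadrature}

Let $\eta$ be a signed measure with $\int\sqrt{K(x,x)}\,d|\eta|(x)<\infty$. The function $K\eta=\int K(\cdot,x)\,d\eta(x)$ belongs to $\Ha$, and $\langle f,K\eta\rangle=\int f\,d\eta$. We denote this integral by $\eta(f)$. The worst-case error of the rule $\nu=\sum w_i\delta_{x_i}$ is thus the norm of its \emph{error function} $K(\mu-\nu)$.

For a given $X$, the best weights are unique. Their error function $e_X$ is the orthogonal projection of $K\mu$ on the subspace of functions vanishing on $X$. Hence $\Er(X)=\Vert e_X\Vert^2=\mu(e_X)$. Define
$$J(f)=2\mu(f)-\Vert f\Vert^2 .$$
Then
\begin{equation}\label{eq:dual}
J(f)=\Er(X)-\Vert f-e_X\Vert^2\ \le\ \Er(X)\qquad\text{for all $f\in\Ha$ vanishing on $X$.}
\end{equation}
Finally, with $Q$ as in Lemma~\ref{lem:precision}, the smallest squared norm of a function taking the values $v_1,\dots,v_N$ at $t_1,\dots,t_N$ is $v^\top Qv$.

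\section{Non-negative error functions}\label{sec:nonneg}

\subsection{Definition and first properties}

\begin{defi}
For $n\ge0$, let $\Nn_n$ be the set of functions $f=K(\mu-\nu)$ such that $\nu$ is a positive measure with at most $n$ atoms and $f\ge0$ on $I$.
\end{defi}

For such a function, $\Vert f\Vert^2=\mu(f)-\nu(f)$ and $\nu(f)\ge0$. Therefore
\begin{equation}\label{eq:chain}
r(n)^2\ \le\ \Vert f\Vert^2\ \le\ \mu(f)\ \le\ J(f)\qquad(f\in\Nn_n),
\end{equation}
and the gap in each of the last two inequalities is $\nu(f)$.

\begin{lem}[Compactness]\label{lem:compact}
Let $\nu_k$ be positive measures with at most $n$ atoms, with $\Vert K\nu_k\Vert$ bounded. Along a subsequence, $K\nu_k$ converges pointwise and weakly in $\Ha$ to $K\nu$, for a positive measure $\nu$ with at most $n$ atoms. Moreover, $\Nn_n$ is weakly sequentially compact.
\end{lem}

\begin{proof}
Write $K\nu_k=\sum_{i=1}^n c_{ik}K(x_{ik},\cdot)/\sqrt{K(x_{ik},x_{ik})}$ with $c_{ik}\ge0$. Since $K>0$, we have $c_{ik}\le\Vert K\nu_k\Vert$. Extract a subsequence along which each $c_{ik}$ converges, and each $x_{ik}$ tends to a point of $I$ or to an endpoint outside $I$. In the latter case the corresponding term tends pointwise to zero, by Assumption~\ref{as:TP}(b). This gives pointwise convergence, which implies weak convergence for a bounded sequence.

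If $K(\mu-\nu)\in\Nn_n$, then $\Vert K\nu\Vert^2=\nu(K\nu)\le\nu(K\mu)=\langle K\nu,K\mu\rangle$. Thus $\Vert K\nu\Vert\le\Vert K\mu\Vert$, and the last claim follows.
\end{proof}

\begin{lem}[Number of zeros]\label{lem:count}
A function of $\Nn_n$ has at most $n$ zeros in $I$.
\end{lem}

\begin{proof}
Suppose that $f=K(\mu-\nu)\in\Nn_n$ has $n+1$ zeros. Choose $t_0<t_1<\dots<t_{2n}$ such that $f(t_j)=0$ for even $j$.

The linear map $\phi\mapsto(\int K(t_j,\cdot)\phi\,d\mu)_j$ sends the bounded measurable functions onto $\R^{2n+1}$. Indeed, if $c$ is orthogonal to its range, then $\sum c_jK(t_j,\cdot)$ vanishes $\mu$-almost everywhere, hence everywhere, and so $c=0$. We can therefore choose $\phi$ with $|\phi|\le1$ whose image is negative for even $j$ and positive for odd $j$. The measure $\eta=(1+\phi)\mu-\nu$ then satisfies
\begin{equation}\label{eq:reversal}
(-1)^jK\eta(t_j)<0\qquad(0\le j\le2n).
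\end{equation}

Write $\nu=\sum_{i=1}^n w_i\delta_{y_i}$ with $y_1<\dots<y_n$ and $w_i\ge0$, and put $y_0=-\infty$, $y_{n+1}=+\infty$. Let $\eta_{2i-1}=w_i\delta_{y_i}$, and let $\eta_{2i}$ be the restriction of $(1+\phi)\mu$ to $\{y_i\le x<y_{i+1}\}$. These are positive measures whose supports are arranged in non-decreasing order, and $\eta=\sum_{k=0}^{2n}(-1)^k\eta_k$. By multilinearity and total positivity, all the minors of the square matrix $A=(K\eta_k(t_j))_{j,k}$ are non-negative.

Let $v_k=(-1)^k$. By \eqref{eq:reversal}, $Av=-Dv$ for a diagonal matrix $D$ with positive diagonal, so $A+D$ is singular. But expanding $\det(A+D)$ in the principal minors of $A$ gives $\det(A+D)\ge\det D>0$, a contradiction.
\end{proof}

\subsection{Error functions with prescribed zeros}

\begin{prop}\label{prop:zeros}
For every set $Z\subset I$ with $n$ points, there is $f\in\Nn_n$ whose zero set is exactly $Z$.
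\end{prop}

The nodes of the corresponding rule $\nu$ are in general not the points of $Z$.

\begin{proof}
The case $n=0$ is trivial. Let $Z=\{z_1<\dots<z_n\}$. By Lemma~\ref{lem:count}, it suffices to find $f\in\Nn_n$ vanishing on $Z$.

Assume first that $I=[a,b]$. For $\delta>0$, let $\gamma_\delta(x,\cdot)$ be the probability density on $[a,b]$ proportional to $s\mapsto e^{-(x-s)^2/\delta}$, and put
$$K_\delta(x,y)=\int_a^b\!\!\int_a^b\gamma_\delta(x,s)K(s,t)\gamma_\delta(y,t)\,ds\,dt .$$
Then $K_\delta\to K$ uniformly as $\delta\to0$, and $\min K\le K_\delta\le\max K$. The kernel $\gamma_\delta$ is strictly totally positive. The minors $\det(K(s_i,t_j))$ are non-negative, and they are positive when $t$ is close to $s$. By the continuous Cauchy--Binet formula, $K_\delta$ is strictly totally positive.

Choose $s_1<\dots<s_{2n}$ in $[a,b]$, with $s_{2i-1}$ and $s_{2i}$ within $\delta$ of $z_i$. The functions $K_\delta(s_j,\cdot)$ form a $T$-system. Let $\nu_\delta$ be its Gaussian quadrature for $\mu$, and let $f_\delta=K_\delta(\mu-\nu_\delta)$. Then $f_\delta(s_j)=0$ for all $j$.

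If $x$ lies outside the intervals $[s_{2i-1},s_{2i}]$, an even number of the $s_j$ exceed $x$. Appending $K_\delta(x,\cdot)$ to the system thus gives a $T$-system again, and Proposition~\ref{prop:gauss} yields $f_\delta(x)\ge0$.

The equation $f_\delta(s_1)=0$ bounds the mass of $\nu_\delta$ by $\mu(I)\max K/\min K$. Along a sequence $\delta\to0$, the nodes and weights of $\nu_\delta$ converge. Then $f_\delta$ converges uniformly to a function $K(\mu-\nu)$ which is non-negative and vanishes on $Z$.

For a general $I$, let $I_k\supset Z$ be compact intervals increasing to $I$, and let $\mu_k$ be the restriction of $\mu$ to $I_k$. The first part does not use the normalization of $\mu$. It gives rules $\nu_k$ on $I_k$ with $K\nu_k\le K\mu_k$ on $I_k$, and with equality on $Z$. As in the proof of Lemma~\ref{lem:compact}, $\Vert K\nu_k\Vert\le\Vert K\mu\Vert$. Since $K\mu_k\to K\mu$ pointwise, that lemma provides the required limit.
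\end{proof}

\begin{cor}[Existence and positivity]\label{cor:exist}
Optimal sets of every size exist. If $X$ is optimal, its weights are positive and $e_X>0$ on $I\setminus X$. The sequence $r(n)$ is strictly decreasing.
\end{cor}

\begin{proof}
Proposition~\ref{prop:zeros}, \eqref{eq:dual} and \eqref{eq:chain} show that $\inf_{f\in\Nn_n}\mu(f)=r(n)^2$. By Lemma~\ref{lem:compact}, the infimum is attained. By \eqref{eq:chain}, a minimizer has norm $r(n)$. Any set of $n$ points containing its nodes is optimal.

Let $X$ be optimal with $|X|=n$, and let $f\in\Nn_n$ have zero set $X$. Then $J(f)\ge r(n)^2=\Er(X)$, so $f=e_X$ by \eqref{eq:dual}. Since Gram matrices are invertible, an error function determines its rule, so the weights of $X$ are non-negative. None of them vanishes, because $e_X\notin\Nn_{n-1}$ by Lemma~\ref{lem:count}.

If $r(n)=r(n-1)$, adding a point to an optimal set of size $n-1$ would give an optimal set with a zero weight.
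\end{proof}

\section{Convexity and interlacing for totally positive kernels}\label{sec:main}

\subsection{A sorting inequality}

\begin{defi}[Interlacing]
Two finite sets \emph{interlace weakly} if every closed interval bounded by two consecutive points of one set contains a point of the other. They \emph{interlace strictly} if they are also disjoint. In that case their points alternate.
\end{defi}

Let $X,Y$ be finite subsets of $I$, and let $N=|X|+|Y|$. List their points as $t_1\le\dots\le t_N$, where the points of $X\cap Y$ appear twice. We call the other points \emph{simple}. Put
$$Z_1=\{t_1,t_3,\dots\},\qquad Z_2=\{t_2,t_4,\dots\}.$$
Since $t_j<t_{j+2}$, these sets have $n_1=\lceil N/2\rceil$ and $n_2=\lfloor N/2\rfloor$ points.

\begin{prop}[Sorting inequality]\label{prop:sort}
For all finite $X,Y\subset I$,
\begin{equation}\label{eq:sort}
\Er(X)+\Er(Y)\ \ge\ r(n_1)^2+r(n_2)^2 .
\end{equation}
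If equality holds, then $X$ and $Y$ interlace weakly, and $X,Y,Z_1,Z_2$ are all optimal.
\end{prop}

We call $(X,Y)$ a \emph{tight pair} when equality holds in \eqref{eq:sort}.

\begin{proof}
Let $S$ be the set of indices $i$ such that $t_i$ and $t_{i+1}$ are simple and lie both in $X$ or both in $Y$. The sets interlace weakly exactly when $S$ is empty. We shall find $f_1\in\Nn_{n_1}$ and $f_2\in\Nn_{n_2}$, with zero sets $Z_1$ and $Z_2$, such that $s=f_1+f_2$ satisfies
\begin{equation}\label{eq:gap}
\Er(X)+\Er(Y)\ \ge\ \mu(f_1)+\mu(f_2)+2\sum_{i\in S}\beta(t_i,t_{i+1})\,s(t_i)\,s(t_{i+1}).
\end{equation}

\emph{Disjoint sets.} Take $f_1,f_2$ from Proposition~\ref{prop:zeros}. Put $d=f_1-f_2$ and $s_i=s(t_i)>0$. Since $f_1$ vanishes at the odd points and $f_2$ at the even points, $d(t_i)=(-1)^is_i$. Let $Q$ be the precision matrix of $t_1,\dots,t_N$. By Lemma~\ref{lem:precision},
$$\Vert d\Vert^2\ \ge\ \sum_{i,j}(-1)^{i+j}Q_{ij}s_is_j=\sum_{i,j}|Q_{ij}|s_is_j .$$

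Set $\varepsilon_i=-1$ if $t_i\in X$, and $\varepsilon_i=1$ if $t_i\in Y$. Let $\tilde d$ be the function of smallest norm with $\tilde d(t_i)=\varepsilon_is_i$. Then $(s+\tilde d)/2$ vanishes on $X$, and $(s-\tilde d)/2$ vanishes on $Y$. By \eqref{eq:dual} and the parallelogram identity,
\begin{align*}
\Er(X)+\Er(Y)&\ \ge\ 2\mu(s)-\tfrac12\Vert s\Vert^2-\tfrac12\Vert\tilde d\Vert^2\\
&\ =\ J(f_1)+J(f_2)+\tfrac12\big(\Vert d\Vert^2-\Vert\tilde d\Vert^2\big)\\
&\ \ge\ J(f_1)+J(f_2)+\tfrac12\sum_{i,j}\big(|Q_{ij}|-\varepsilon_i\varepsilon_jQ_{ij}\big)s_is_j .
\end{align*}
Every term of the last sum is non-negative. For $i\in S$, the terms $(i,i+1)$ and $(i+1,i)$ are both equal to $2|Q_{i,i+1}|s_is_{i+1}$. Lemma~\ref{lem:precision} and \eqref{eq:chain} now give \eqref{eq:gap}.

\emph{General sets.} In $Y$, move each point of $X\cap Y$ by at most $\delta$, so that the two sets become disjoint. Apply the previous case, and keep only the terms indexed by the original set $S$. As $\delta\to0$, the value of $\Er$ on the perturbed set tends to $\Er(Y)$, because $K$ and $K\mu$ are continuous and the Gram matrix of $Y$ is invertible.

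By Lemma~\ref{lem:compact}, the two functions converge weakly along a subsequence, to some $f_1\in\Nn_{n_1}$ and $f_2\in\Nn_{n_2}$. The map $x\mapsto K(x,\cdot)$ is continuous in norm, so these limits vanish on $Z_1$ and $Z_2$ respectively. They have no other zeros, by Lemma~\ref{lem:count}. Each term on the right of \eqref{eq:gap} passes to the weak limit, which proves \eqref{eq:gap} in general.

\emph{Conclusion.} By \eqref{eq:chain}, $\mu(f_k)\ge r(n_k)^2$, and \eqref{eq:sort} follows. Suppose that equality holds. Since $s>0$ at simple points, $S$ is empty. Writing $f_k=K(\mu-\nu_k)$, we also get from \eqref{eq:chain} that $\Vert f_k\Vert=r(n_k)$ and $\nu_k(f_k)=0$. Hence $\nu_k$ is carried by $Z_k$, and $Z_k$ is optimal. Finally, if $X$ or $Y$ were not optimal, replacing it by an optimal set of the same size would contradict \eqref{eq:sort}.
\end{proof}

\subsection{Main result}

\begin{thm}[Convexity and interlacing]\label{thm:main}
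Under Assumption~\ref{as:TP}:
\begin{itemize}
\item[(i)] the sequence $(r(n)^2)_{n\ge0}$ is convex;
\item[(ii)] any two optimal sets whose sizes differ by at most one interlace weakly.
\end{itemize}
\end{thm}

\begin{proof}
For (i), apply \eqref{eq:sort} to optimal sets of sizes $n-1$ and $n+1$. For (ii), note that two optimal sets whose sizes differ by at most one form a tight pair.
\end{proof}

We now give the consequence for sequential methods. Let $G$ be a measurable centered Gaussian process with covariance $K$. A \emph{sequential method} evaluates $G$ at one node at a time. Each node, the decision to stop and the final estimate $\hat G$ of $\int G\,d\mu$ are measurable functions of the values already observed and of an independent random seed. Let $\tau$ be the number of evaluations.

\begin{cor}[Fixed designs are optimal]\label{cor:sequential}
Under Assumption~\ref{as:TP}, for every integer $n\ge0$, any sequential method with $\mathbb{E}\,\tau\le n$ satisfies
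$$\mathbb{E}\Big(\int_I G\,d\mu-\hat G\Big)^2\ \ge\ r(n)^2 .$$
An optimal rule with $n$ fixed nodes attains this bound.
\end{cor}

\begin{proof}
The reduction to convexity is that of \citet{Was}. Conditionally on the seed and the observations, $\int G\,d\mu$ is Gaussian with variance $\Er(X)$, where $X$ is the set of visited nodes. The mean squared error is therefore at least $\mathbb{E}\,r(\tau)^2$. The piecewise linear interpolant of $r(\cdot)^2$ is convex and decreasing, so Jensen's inequality gives the bound. For a fixed rule, the mean squared error equals $\wce(X,w)^2$.
\end{proof}

\begin{rem}
These results fail for general positive definite kernels. For $K(x,y)=1+2\cos(x-y)$ and $\mu$ uniform on $[0,2\pi]$, the values of $r(0)^2,r(1)^2,r(2)^2$ are $1,2/3,0$. Tossing a coin between zero and two nodes then beats the best one-node rule. The failure persists if a small multiple of a Gaussian kernel is added to make the Gram matrices invertible.
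\end{rem}

\subsection{Strict inequalities for differentiable kernels}

We write $\partial_1$ for the derivative in the first variable.

\begin{assum}\label{as:smooth}
The map $x\mapsto K(x,\cdot)$ is differentiable from $I$ to $\Ha$, with one-sided derivatives at endpoints. The functionals $f\mapsto f(x)$ and $f\mapsto f'(x)$, $x\in I$, are linearly independent on $\Ha$. Finally, $\partial_1\log K(z,y)\ne\partial_1\log K(z,z)$ for all $y\ne z$.
\end{assum}

\begin{thm}[Strict convexity and strict interlacing]\label{thm:strict}
Under Assumptions~\ref{as:TP} and~\ref{as:smooth}, inequality \eqref{eq:convexity} is strict for every $n\ge1$. Any two distinct optimal sets whose sizes differ by at most one interlace strictly. In particular, if $\{x_1<\dots<x_n\}$ and $\{y_1<\dots<y_{n+1}\}$ are optimal, then
$$y_1<x_1<y_2<\dots<x_n<y_{n+1}.$$
\end{thm}

\begin{proof}
It is enough to prove the following property:
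\begin{equation}\label{eq:disjoint}
\text{if $(X,Y)$ is a tight pair and $X\ne Y$, then $X\cap Y=\emptyset$.}
\end{equation}
Indeed, by Proposition~\ref{prop:sort} the two sets then interlace strictly. Their sizes differ by at most one, which also excludes equality in \eqref{eq:convexity}.

First, the error function $e$ of an optimal set satisfies $e'=0$ at each node. At an interior node this follows from $e\ge0$. Suppose that the left endpoint $a$ of $I$ is a node, with weight $w>0$. Positivity gives $e'(a)\ge0$. Moving this node to $a+t$ changes the squared error by $-2wt\,e'(a)+o(t)$, so $e'(a)\le0$. The right endpoint is treated in the same way.

Now let $(X,Y)$ be tight, with $X\ne Y$ and $X\cap Y\ne\emptyset$. Some common point is adjacent to a simple point. After reflecting $I$ if necessary, we may assume that $z=t_i=t_{i+1}$ and that $y=t_{i+2}$ is simple. The sets $Z_1$ and $Z_2$ are optimal. Put $d=e_{Z_1}-e_{Z_2}$. Then $d=d'=0$ at the common points. By Corollary~\ref{cor:exist}, $(-1)^jd(t_j)>0$ at the simple points.

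Define $L_jf=f'(t_j)$ if $t_j=t_{j-1}$, and $L_jf=f(t_j)$ otherwise. Let $\ell_j\in\Ha$ represent $L_j$, and let $\tilde Q$ be the inverse of the Gram matrix of the $\ell_j$. The function $h=\sum_j\tilde Q_{i+1,j}\ell_j$ satisfies $L_kh=\delta_{k,i+1}$, so it vanishes on $X\cup Y$. Since $d$ is a linear combination of the functions $K(t_j,\cdot)$,
\begin{equation}\label{eq:zerosum}
0=\langle h,d\rangle=\sum_{t_j\text{ simple}}\tilde Q_{i+1,j}\,d(t_j).
\end{equation}

Replace each double point by two points of $I$ at distance $\delta$, one of which is the original point. Let $Q^\delta$ be the precision matrix of the resulting $N$ points. In each pair, replace the evaluation at the right point by the divided difference. The new functionals converge in norm to the $L_j$, and this change of basis gives
$$\tilde Q_{i+1,j}=\lim_{\delta\to0}\delta\,Q^\delta_{i+1,j}\qquad(t_j\text{ simple}).$$
By Lemma~\ref{lem:precision}, all the terms of \eqref{eq:zerosum} become non-negative after multiplication by $(-1)^{i+1}$. Hence they all vanish, and $\tilde Q_{i+1,i+2}=0$.

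By the same lemma, $|Q^\delta_{i+1,i+2}|$ does not increase when we keep only the points with indices $i,i+1,i+2$. Letting $\delta\to0$, we find that the inverse Gram matrix of the three functionals $f(z),f'(z),f(y)$ has a zero entry in position $(2,3)$. By Cramer's rule,
$$K(z,z)\,\partial_1K(z,y)-K(z,y)\,\partial_1K(z,z)=0 .$$
This contradicts Assumption~\ref{as:smooth}.
\end{proof}

\subsection{Examples}

\begin{example}[Gaussian and Matérn kernels]
Let $I$ be a closed interval, bounded or not, and let $K(x,y)=k(x-y)$. The Gaussian kernel is totally positive. So are the Matérn kernels of order $1/2,3/2,\dots$, which are, up to scaling, the convolution powers of $e^{-|t|}$ \citep{Karlin}. In each case $k$ is positive, tends to zero at infinity and has a positive spectral density. Thus Assumption~\ref{as:TP} holds for every $\mu$ with full support.

Except for the order $1/2$, the spectral density has a finite second moment, and $k'(t)\ne0=k'(0)$ for $t\ne0$. So Assumption~\ref{as:smooth} holds too. This covers the Gaussian kernel with a normal distribution on $\R$, considered by \citet{OHagan}.
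\end{example}

\begin{example}[Hardy space and integrated Brownian motions]
The kernel $1/(1-xy)$ on $(-1,1)$ is strictly totally positive, by Cauchy's determinant formula. It satisfies both assumptions when $\mu$ has full support and $\int(1-x^2)^{-1/2}d\mu<\infty$.

For an integer $p\ge1$, the kernel $\int_0^1(x-t)_+^{p-1}(y-t)_+^{p-1}dt$ on $(0,1]$ is totally positive, because truncated power kernels are \citep{Karlin}. It satisfies Assumption~\ref{as:TP} for every $\mu$ with full support. In particular, (b) holds because $K(x,y)=O(x^p)$ and $K(x,x)=x^{2p-1}/(2p-1)$.
\end{example}

\section{The case of $\Hone$}\label{sec:H1}

\subsection{Setting and first-order conditions}

Following \citet{RLG}, let $\bound$ be the class of probability distributions on $[a,b]$ whose density $\rho=e^{-V}$ is positive, continuous and piecewise $C^1$. In this section $\mu\in\bound$ and $\Ha=\Hone$, with $\Vert f\Vert^2=\int_a^b(f^2+f'^2)\,d\mu$. By \citet[Section 3]{RLG}, $K\mu=1$ and
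$$K(x,y)=\psi(\min(x,y))\,\chi(\max(x,y)),$$
where $\psi,\chi$ are suitably normalized solutions of $(\rho f')'=\rho f$, with $\psi'(a)=\chi'(b)=0$. The equation shows that they can be taken positive, with $\psi$ strictly increasing and $\chi$ strictly decreasing. Such a single-pair kernel is totally positive and has invertible Gram matrices \citep{GK}. So Assumption~\ref{as:TP} holds, although Assumption~\ref{as:smooth} does not.

A non-empty set $X=\{x_1<\dots<x_n\}$ divides $[a,b]$ into \emph{cells}. We call $a$ or $b$ a \emph{free end} if it is not a node. On each cell, the function $u=e_X=1-\sum w_iK(x_i,\cdot)$ solves
\begin{equation}\label{eq:ode}
(\rho u')'=\rho\,(u-1),\qquad u=0\text{ at the nodes},\qquad u'=0\text{ at a free end}.
\end{equation}
By \eqref{eq:dual}, $\Er(X)$ is the sum over the cells $C$ of
\begin{equation}\label{eq:cell}
T(C)=\int_Cu\,d\mu=\max_f\int_C(2f-f^2-f'^2)\,d\mu ,
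\end{equation}
where $f$ ranges over the functions of $H^1(C)$ that vanish at the nodes bounding $C$.

We have $u<1$. Otherwise, consider a point where $u$ is maximal. It is not a node, and $u'=0$ there. If $u=1$ at this point, then $u\equiv1$ on the cell, which is impossible. If $u>1$, then $\rho u'$ is strictly increasing nearby, which contradicts maximality.

Hence $\rho u'$ is strictly decreasing on each cell. It has exactly one zero $c$ there, which is the free end if there is one, and an interior point otherwise. In particular $u'(x_i+)>0>u'(x_i-)$, whenever these derivatives are defined.

On a short cell $C$, the density is uniformly close to a constant, and the admissible functions in \eqref{eq:cell} satisfy $\int_Cf^2dx\le|C|^2\int_Cf'^2dx$. We may also restrict the maximum to $f\ge0$. For a cell between two nodes, the maximum of $\int_C(2f-f'^2)\,dx$ is $|C|^3/12$. Thus, uniformly as $|C|\to0$,
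\begin{equation}\label{eq:short}
T(C)\sim\frac{\mu(C)^3}{12\,\rho(x)^2}\quad(x\in C)\ \text{ between two nodes},\qquad T(C)=O(|C|^3)\ \text{ at a free end}.
\end{equation}

Let $F$ be the distribution function of $\mu$, and let $q_i=F(x_i)$. We regard $\Er$ as a function of $q$ on the simplex
$$\Delta_n=\{0<q_1<\dots<q_n<1\}.$$

\begin{lem}[Gradient in quantile coordinates]\label{lem:gradient}
The function $\Er$ is $C^1$ on $\Delta_n$, and
\begin{equation}\label{eq:gradient}
\frac{\partial\Er}{\partial q_i}=u'(x_i-)^2-u'(x_i+)^2,\qquad w_i=\rho(x_i)\big(u'(x_i+)-u'(x_i-)\big).
\end{equation}
Every optimal set lies in $(a,b)$ and satisfies the reflection law
\begin{equation}\label{eq:reflection}
u'(x_i+)=-u'(x_i-)\qquad(1\le i\le n).
\end{equation}
\end{lem}

\begin{proof}
The formula for $w_i$ follows by integrating by parts in $\langle u,f\rangle=\mu(f)-\sum w_if(x_i)$.

Let the nodes move as $x_i(t)=F^{-1}(q_i+t\theta_i)$, with velocities $\xi_i=\theta_i/\rho(x_i)$. On each cell, $1-u$ is a combination of $\psi$ and $\chi$ whose coefficients are $C^1$ functions of the endpoints. So $h=-\partial_tu$ is well defined on each cell. Differentiating \eqref{eq:ode} gives
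\begin{equation}\label{eq:h}
(\rho h')'=\rho h,\qquad h=\xi_iu'\text{ at a node }x_i,\qquad h'=0\text{ at a free end}.
\end{equation}
Boundary values are always taken from inside the cell. Write $[\,\cdot\,]_C$ for the value at the right end minus the value at the left end, with $\theta=\xi=0$ at a free end. Since $(\rho(hu'-uh'))'=-\rho h$,
\begin{equation}\label{eq:first}
\frac{d}{dt}T(C)=-\int_Ch\,d\mu=[\rho(hu'-uh')]_C=[\theta\,u'^2]_C .
\end{equation}
Summing over the cells gives the gradient.

Suppose that $x_1=a$, and increase $q_1$ from $0$ to $t$. This creates a cell of cost $O(t^3)$, by \eqref{eq:short}. It changes the cost of the next cell by $-t\,u'(a+)^2+o(t)$, by \eqref{eq:first}. So an optimal set does not contain $a$, nor $b$ by symmetry. Its gradient therefore vanishes, which gives \eqref{eq:reflection}.
\end{proof}

\begin{prop}[Strict convexity and strict interlacing in $\Hone$]\label{prop:strictH1}
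For every $\mu\in\bound$, the conclusions of Theorem~\ref{thm:strict} hold in $\Hone$.
\end{prop}

\begin{proof}
We check \eqref{eq:disjoint}. Let $(X,Y)$ be a tight pair with a common node $z$. Exchange the parts of $X$ and $Y$ lying to the right of $z$. This preserves the total number of nodes and, by \eqref{eq:cell}, the sum of the squared errors. The new pair is tight, so all four sets are optimal.

The reflection law at $z$ for these sets gives $e_X'(z\pm)=e_Y'(z\pm)$. Thus $e_X$ and $e_Y$ solve the same Cauchy problem on each side of $z$, and they agree up to the next point of $X\cup Y$, if there is one. Both vanish there, so that point is a common node by Corollary~\ref{cor:exist}. Repeating the argument gives $X=Y$.
\end{proof}

\subsection{Convexity in quantile coordinates}

Recall that $\mu$ is \emph{log-concave} when $V$ is convex.

\begin{thm}[Solution of $(P)$ for log-concave distributions]\label{thm:H1}
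Let $\mu\in\bound$ and $\Ha=\Hone$. The following are equivalent:
\begin{itemize}
\item[(i)] $\mu$ is log-concave;
\item[(ii)] $\Er$ is strictly convex on $\Delta_n$ for every $n\ge1$;
\item[(iii)] $\Er$ is convex on $\Delta_n$ for infinitely many $n$.
\end{itemize}
In this case $(P)$ has exactly one solution for each $n$. It is the only set of $n$ nodes in $(a,b)$ that satisfies \eqref{eq:reflection}, and its weights are $w_i=2\rho(x_i)u'(x_i+)$.
\end{thm}

\begin{proof}
\emph{(i) implies (ii).} Let $q$ move in a direction $\theta\ne0$, with the notation of the proof of Lemma~\ref{lem:gradient}. For all but finitely many $t$, no moving node is at a discontinuity of $V'$. At such a time, the $t$-derivative of $u'(x_i\pm)$ is $\xi_iu''(x_i\pm)-h'(x_i\pm)$. Differentiating \eqref{eq:first} and using \eqref{eq:h}, we obtain
\begin{equation}\label{eq:second}
\frac12\frac{d^2}{dt^2}T(C)=[\xi^2\rho\,u'u'']_C-[\rho\,hh']_C=[\xi^2\rho\,u'u'']_C-\Vert h\Vert_C^2 ,
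\end{equation}
where $\Vert f\Vert_C^2=\int_C(f^2+f'^2)\,d\mu$.

Put $v=u'$. By \eqref{eq:ode}, $v'=V'v+u-1$. So $v$ is Lipschitz on each cell, and
$$\rho vv'=V'\rho v^2+\rho v\,(u-1).$$
Since $V'$ is bounded and non-decreasing, we can differentiate this in the sense of measures. Using $(\rho v)'=\rho(u-1)$ and $(\rho v^2)'=V'\rho v^2+2\rho v(u-1)$, we find
\begin{equation}\label{eq:bochner}
d(\rho vv')=(v^2+v'^2)\,d\mu+\rho v^2\,dV' .
\end{equation}
This is the one-dimensional Bochner formula \citep[see][]{BGL}.

Recall that $v$ has exactly one zero $c$ in $C$. For each node $x_i$ bounding $C$, define $g=\xi_iv$ between $x_i$ and $c$. Because $v(c)=0$, the function $g$ belongs to $H^1(C)$, even if the two nodes have different velocities. Integrating \eqref{eq:bochner} between $c$ and each node gives
$$[\xi^2\rho\,vv']_C=\Vert g\Vert_C^2+\int_C\rho g^2\,dV'.$$
Moreover, $g=h$ at the nodes and $h'=0$ at a free end. The inner product of $h$ and $g-h$ on $C$ is therefore $[\rho h'(g-h)]_C=0$. Substituting in \eqref{eq:second} and summing over the cells yields
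\begin{equation}\label{eq:hessian}
\frac12\frac{d^2\Er}{dt^2}=\sum_C\Big(\Vert g-h\Vert_C^2+\int_C\rho g^2\,dV'\Big)\ \ge\ 0 .
\end{equation}

Suppose that the right-hand side vanishes, so that $g=h$ on every cell. On the first cell, $h(a)=g(a)=0$ and $h'(a)=0$. Hence $h\equiv0$ there, and $\xi_1=0$ because $u'(x_1-)\ne0$. If $\xi_i=0$ with $i<n$, then $h=g=0$ on an initial part of $[x_i,x_{i+1}]$. Hence $h\equiv0$ on this cell, and $\xi_{i+1}=0$. By induction $\theta=0$, a contradiction.

The continuous function $d\Er/dt$ thus has a positive derivative outside a finite set. It is strictly increasing, which proves (ii). Clearly (ii) implies (iii).

\emph{(iii) implies (i).} Put $R=\rho\circ F^{-1}$. Let $\gamma$ be an increasing piecewise linear bijection of $[0,1]$, and take $q_i=\gamma(i/(n+1))$. By \eqref{eq:short}, as $n\to\infty$,
$$12\,n^2\,\Er\ \longrightarrow\ \Phi(\gamma)=\int_0^1\frac{\gamma'(s)^3}{R(\gamma(s))^2}\,ds .$$
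Since $q$ is linear in $\gamma$, the functional $\Phi$ is convex.

For $0<y<y+\ell<1$ and $0<\delta<1/2$, let $\gamma$ interpolate linearly the values $0,y,y+\ell,1$ at the points $0,\frac12,\frac12+\delta,1$. It is affine in $(y,\ell)$. Hence
$$\lim_{\delta\to0}\delta^2\Phi(\gamma)=\ell^2\int_y^{y+\ell}R(s)^{-2}\,ds$$
is convex in $(y,\ell)$. Replace $\ell$ by $\varepsilon\ell$, divide by $\varepsilon^3$ and let $\varepsilon\to0$. It follows that $\ell^3/R(y)^2$ is convex on $(0,1)\times(0,\infty)$. Partial minimization preserves convexity, so
$$\min_{\ell>0}\Big(\frac{\ell^3}{R(y)^2}-3\ell\Big)=-2R(y)$$
is convex. Since $R'=-V'\circ F^{-1}$ outside a finite set, $V$ is convex.

Finally, under (ii) a minimizer exists in $\Delta_n$, by Corollary~\ref{cor:exist} and Lemma~\ref{lem:gradient}. It is the only stationary point, by strict convexity. Stationarity is equivalent to \eqref{eq:reflection}, and \eqref{eq:gradient} gives the weights.
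\end{proof}

\begin{example}[Uniform distribution]
On $[0,1]$ with $\rho=1$, the slope $|u'|$ at a node is $\tanh(|C|/2)$ for a cell between two nodes, and $\tanh|C|$ for a cell with a free end. The reflection law forces $x_i=(2i-1)/(2n)$, and then $w_i=2\tanh(1/(2n))$. This agrees with the rule of \citet{DJ}.
\end{example}

\subsection{Probability weights and the Poincaré quadrature}

\begin{rem}[Weights summing to one]
\citet{RLG} are mainly interested in rules that are probability distributions. This constraint does not change the optimal nodes. Let $Q$ be the precision matrix of a non-empty set $X$. Since $K\mu=1$, the best free weights are $Q\mathbf 1$, and $\Er(X)=1-\mathbf 1^\top Q\mathbf 1$. If $\sum w_i=1$, then
$$\wce(X,w)^2=w^\top Q^{-1}w-1\ \ge\ \frac{\Er(X)}{1-\Er(X)},$$
with equality exactly for $w=Q\mathbf 1/(1-\Er(X))$. These weights are positive on $\Delta_n$, by \eqref{eq:gradient}. The map $s\mapsto s/(1-s)$ is increasing and convex on $[0,1)$. So Proposition~\ref{prop:strictH1} (for rules with at least one node) also holds for probability rules, as do the strict convexity in $q$ and the uniqueness for log-concave $\mu$.
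\end{rem}

\begin{rem}[The Poincaré quadrature as a limit of optimal rules]
Let $K=\sum_{m\ge0}\alpha_m\varphi_m\otimes\varphi_m$ be the Mercer expansion obtained by \citet{RLG}, where $\varphi_0=1$ and $\alpha_m$ is strictly decreasing. For an integer $p\ge1$, the iterated kernel $K^{(p)}=\sum\alpha_m^p\varphi_m\otimes\varphi_m$ is continuous, positive and totally positive, by composition. Its expansion shows that its Gram matrices are invertible. So Theorem~\ref{thm:main} applies to this whole scale of smoother spaces, for every $\mu\in\bound$.

Fix $n\ge1$, and let $\nu_p$ be any optimal $n$-point rule for $K^{(p)}$. The Poincaré quadrature integrates $\varphi_0,\dots,\varphi_{2n-1}$ exactly, so its squared error for $K^{(p)}$ is $O(\alpha_{2n}^p)$. Hence, for $m<2n$,
$$(\nu_p(\varphi_m)-\mu(\varphi_m))^2=O\big((\alpha_{2n}/\alpha_m)^p\big)\longrightarrow0\qquad(p\to\infty).$$
The weights of $\nu_p$ are positive and their sum tends to one. By compactness and the uniqueness in Proposition~\ref{prop:gauss}, $\nu_p$ converges weakly to the Poincaré quadrature. That quadrature is thus the limit of the solutions of $(P)$ as the smoothness tends to infinity, in analogy with the flat limit of \citet{KS20}. Theorem~\ref{thm:H1} treats the other end of the scale, $p=1$.
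\end{rem}

\end{document}
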